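# Dimension-Insensitive Methods for Non-smooth Nonconvex Stochastic Optimization: Near-Stationarity in $(\log d)^{\Theta(1/\epsilon^2)}$ Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Lipschitz function that is neither smooth nor convex, getting near a point with a small subgradient can require exponentially many oracle calls in the dimension $d$. We show that this obstruction disappears when the subgradient is measured in the maximum norm. For a $G$-Lipschitz stochastic objective with initial gap $\Delta$, our method finds a point within $\ell_1$-distance $\delta$ of a point that has a subgradient of maximum norm at most $\epsilon$. It uses $\big(\frac G\epsilon\log(4d+\frac{\Delta}{\epsilon\delta})\big)^{\mathcal O(G^2/\epsilon^2)}$ stochastic gradients or function differences. No smoothness, weak convexity or sparsity is assumed. We also prove a matching lower bound for randomized algorithms, so the complexity in high dimension is $(\log d)^{\Theta(G^2/\epsilon^2)}$. The main tool is a dimension-free comparison between the $\ell_1$- and $\ell_2$-neighborhoods of an arbitrary closed set.

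## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}\ f(x)=\mathbb E[F(x,\zeta)],\tag{1}$$
where $d$ is large and $f$ is $G$-Lipschitz in the Euclidean norm. Let $\partial f$ be the limiting subdifferential, and put
$$r(x)\triangleq\operatorname{dist}_{\|\cdot\|_\infty}(0,\partial f(x)),\qquad r_\delta(x)\triangleq\inf_{\|y-x\|_1\le\delta}r(y).\tag{2}$$

**Definition 1.** A point $x$ is *$(\delta,\epsilon)$-near-stationary* if $r_\delta(x)\le\epsilon$.

Xie, Bi and Liu [17] combined the residual $r$ with Euclidean regularity of the objective. For smooth problems they obtained the complexities $\mathcal O((\log d)/\epsilon^4)$ and $\mathcal O((\log d)^{2/3}/\epsilon^{10/3})$, and they improved the dependence on $\epsilon$ in [18]. They left the extension to non-smooth $f$ as future work.

There are serious obstacles to such an extension. A point with a small subgradient cannot be found in finite time [19]. For weakly convex functions one can get *near* such a point [7], also in non-Euclidean geometries [20]. For general Lipschitz functions, however, Kornowski and Shamir [11] proved that getting near one takes
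$$\exp(\Omega(d))\tag{3}$$
oracle calls. This holds for small constant $\epsilon$ and $\delta$, with subgradients measured in $\|\cdot\|_2$. Most later work therefore uses Goldstein stationarity, which asks only that a convex combination of nearby gradients be small. Its complexity is now known [6, 10, 19].

For the residual (2), an elementary argument does better than (3). By Maurey's empirical method, the $\ell_1$-ball of radius $\delta$ has a Euclidean net of mesh $\epsilon\delta/(4G)$ and size
$$d^{\mathcal O(G^2/\epsilon^2)}.\tag{4}$$
Searching this net gives either descent or near-stationarity. We know of no better bound in the literature, and (4) is far from dimension-insensitive.

In this work we prove that
$$\left(\frac G\epsilon\log\Big(4d+\frac{\Delta}{\epsilon\delta}\Big)\right)^{\mathcal O(G^2/\epsilon^2)}\tag{5}$$
stochastic oracle calls suffice (Theorem 2). For fixed $\epsilon/G$, the regime of (3), this is polylogarithmic in $d$, $\Delta$ and $1/\delta$. A polylogarithmic bound follows for every $\ell_q$ residual with $q>2$, so the Euclidean norm is exactly where the curse of dimensionality begins. We also prove that $(\log d)^{\Omega(G^2/\epsilon^2)}$ calls are necessary in high dimension, even without noise (Theorem 3).

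The method has two parts.

1. A descent direction may involve $G^2/\epsilon^2$ unknown coordinates that must move together, so guessing it costs (4). We show that if every nearby point has such a direction, then following these directions cannot compress volume by more than $e^{\mathcal O(G^2/\epsilon^2)}$. As a result, a random walk that moves all coordinates at once finds descent.
2. The walk is valid only at a scale that is polynomially small in $d$. A recursion over scales amplifies its progress. An $\ell_1$ penalty keeps the iterates sparse, and sparsity removes all but polylogarithmically many nodes of the recursion tree.

Several ingredients come from earlier work. The walk is an inexact form of the proximal sampler [12], which was implemented for convex Lipschitz potentials in [9]. Restricted isoperimetry was used for optimization in [21], and entropy dissipation as a measure of stationarity in [2]. Our lower bound uses hidden chains and radial compression of queries as in [5]. The mismatch between $\ell_1$ and $\ell_2$ geometry has recently been used, by different means, to accelerate convex optimization [3, 13].

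Section 2 lists the assumptions and Section 3 discusses the residual. Section 4 describes the method, which is analyzed in Section 5. Section 6 proves the lower bound and Section 7 concludes.

## 2 Preliminary

**Assumption 1.** Each oracle call draws a fresh $\zeta$. The oracle is of one of two kinds: it returns $\nabla F(x,\zeta)$ at a chosen point $x$, where this exists, or it returns $F(x,\zeta)-F(x',\zeta)$ at a chosen pair.

**Assumption 2.** $F$ is jointly measurable, $f$ is finite, and $F(\cdot,\zeta)$ is $G(\zeta)$-Lipschitz in $\|\cdot\|_2$ with $\mathbb E[G(\zeta)^2]\le G^2$.

**Assumption 3.** $f(0)-\inf f\le\Delta$.

We use the following standard facts.

* **Concentration** [1, Chapter 5]. A $c^{-1}$-strongly log-concave probability measure satisfies a logarithmic Sobolev inequality with constant $c$. The constant is preserved under products. It grows by a factor of at most $e^\theta$ if the log-density is perturbed by a function of oscillation $\theta$. With constant $c$, every 1-Lipschitz $\phi$ satisfies
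$$\operatorname{Var}\phi\le c,\qquad \mathbb E e^{t(\phi-\mathbb E\phi)}\le e^{ct^2/2}\quad(t\in\mathbb R).\tag{6}$$
* **Contraction** [4]. The increasing map that sends $N(0,1)$ to a 1-strongly log-concave law on $\mathbb R$ is 1-Lipschitz.
* **Relative entropy.** Besides the chain rule and data processing, we use $\|P-P'\|_{L^1}\le\sqrt{2\mathrm{KL}(P\|P')}$ and $\mathbb E_P\Xi\le \mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^{\Xi}$.

**Notation.** $\|\cdot\|$ is the Euclidean norm. $\mathbb B_1$ and $\mathbb B_2$ are the closed unit balls of $\ell_1$ and $\ell_2$, and $[n]=\{1,\dots,n\}$. The product Laplace measure is $\mu(dy)=2^{-d}e^{-\|y\|_1}dy$. We write $k\triangleq G^2/\epsilon^2$ and assume $\epsilon\le G$. All implied constants are absolute.

## 3 Discussion of residual function

If $\nabla f$ is $L$-Lipschitz, then $r(x)\le r_\delta(x)+L\delta$. Definition 1 thus extends the criterion of [17]. It also implies Goldstein stationarity in the maximum norm, and the converse fails already in the plane [11].

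Our method achieves a slightly stronger property. Call $y$ an *$\epsilon$-stable point* of $f$ if $f(z)\ge f(y)-\epsilon\|z-y\|_1$ for all $z$ near $y$.

**Lemma 1.**

1. If $y$ is $\epsilon$-stable, then $r(y)\le\epsilon$.
2. Suppose that each point $z$ of an open set has a signed coordinate vector $e$ with $\limsup_{t\downarrow0}(f(z+te)-f(z))/t\le-c$. Then $r\ge c$ on that set.

*Proof.* In the first case $y$ locally minimizes $f+\epsilon\|\cdot-y\|_1$. Fermat's rule and the sum rule for Lipschitz functions [15, Chapter 10] give $0\in\partial f(y)+[-\epsilon,\epsilon]^d$.

In the second case every Fréchet subgradient $v$ at $z$ satisfies $v^Te\le-c$, so $\|v\|_\infty\ge c$. This inequality passes to limits. ∎

The Clarke subdifferential contains $\partial f$, so our upper bound holds for it as well.

## 4 A dimension-insensitive method

After dividing $F$, $\epsilon$ and $\Delta$ by $G$, we may take $G=1$. We do so in the algorithms and their analysis. Let $\gamma\in(0,1/4]$ be the allowed failure probability.

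### 4.1 Choice of the descent direction

The parameters of the walk are
$$s=\frac4{\epsilon^2},\quad \beta=\frac{24}\epsilon,\quad \omega=e^{-50s},\quad M=\Big\lceil\frac{4e^{4\beta^2}}{\omega^2}\Big\rceil,\quad m=\Big\lceil\frac{48\beta^2M}{\omega^2}\Big\rceil,$$
$$b=4\log(4d),\quad n=\Big\lceil\frac{3\beta^2b^2}{\omega}\Big\rceil,\quad h=1+n\log M,\quad \lambda=\frac{\epsilon\delta}{2h+2d+s}.$$
Let $U$ have law $\mu$ conditioned on $[-b,b]^d$. We measure progress by
$$g(x)\triangleq\mathbb E f(x+\lambda U).$$
This function is 1-Lipschitz. Since $\mathbb E\|U\|_1\le d$,
$$g(0)-\inf g\le\Delta+\epsilon\delta.\tag{7}$$

For a fixed point $x$ and any $z\in\mathbb R^d$, define
$$\phi(y)\triangleq\frac{f(x+\lambda y)-g(x)}\lambda,\qquad \mu_z(dy)\propto e^{-\|y\|_1-\|y-z\|^2/2}\,dy.$$
The function $\phi$ is 1-Lipschitz and bounded below. The measure $\mu_z$ is a 1-strongly log-concave product measure. Sampling from it requires no oracle calls.

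**Lemma 2.**

1. One oracle call gives an unbiased estimate of $g(x')-g(x)$ with second moment at most $\|x'-x\|^2$.
2. Let $Y,Y'$ be independent with law $\mu_z$. One oracle call gives an estimate of $\phi(Y')-\phi(Y)$ that is unbiased given $(Y,Y')$ and has unconditional second moment at most $3$.

> **Algorithm 1** (random walk at $x$)
>
> **Step 1.** Draw $Y_0\sim\mu$.
>
> **Step 2.** For $i=1,\dots,n$:
>
> * **Step 2.1.** Draw $Z_i\sim N(Y_{i-1},I)$. Then draw $Y^1,\dots,Y^M$ independently from $\mu_{Z_i}$.
> * **Step 2.2.** Set $\hat\phi_1=0$. For $j\ge2$, let $\hat\phi_j$ be the average of $m$ estimates of $\phi(Y^j)-\phi(Y^1)$.
> * **Step 2.3.** Set $Y_i=Y^j$ with probability proportional to $e^{-\beta\hat\phi_j}$.
>
> **Step 3.** Output $v=\lambda V(Y_n)$, where $V(y)_j\triangleq y_j\mathbf 1\{|y_j|>b\}$.

Step 2 approximately samples from $\nu_z\propto e^{-\beta\phi}\mu_z$.

**Lemma 3.** Let $\hat\nu_z$ be the law of $Y_i$ given $Z_i=z$. Then $\hat\nu_z\le M\mu_z$ and $\mathrm{KL}(\hat\nu_z\|\nu_z)\le\omega$.

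Both lemmas use familiar techniques and are proved in Appendix A.

### 4.2 Choice of the step length

Algorithm 1 guarantees progress only at the small scale $\lambda$. To reach larger scales, set
$$\alpha=\frac\epsilon{400},\quad R=\lceil\alpha^{-2}\rceil,\quad L=\Big\lceil\log_2\frac{\Delta+\epsilon\delta}{\alpha\lambda}\Big\rceil,\quad Q=\Big\lceil\frac{2L\sqrt R}{\alpha}\Big\rceil,$$
$$S_a=\lambda Q^a,\quad \alpha_a=\alpha\Big(2-\frac aL\Big),\quad \eta_a=\frac{\alpha S_{a-1}}{2L},$$
$$N=(L+1)(LQ+1)^{3R},\quad K=\lceil4\beta^2h^2\log(2N/\gamma)\rceil.$$
The method decreases the penalized function
$$\Psi(x)\triangleq g(x)+3\alpha\|x\|_1.$$

Let $\mathcal S(y)$ be the soft-thresholding of $y$ at its $(R+1)$-th largest absolute entry, with $\mathcal S(y)=y$ if $d\le R$. Then $\mathcal S(y)$ is *$R$-sparse*, meaning that it has at most $R$ nonzero entries.

At level $a\ge1$ and an $R$-sparse point $x$, we use the proximal subproblem
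$$\min_{z\in\mathcal Z}\ \Theta(z)\triangleq\Psi(z)-\Psi(x)+\alpha_a\|z-x\|_1,\tag{8}$$
where
$$\mathcal Z\triangleq\{z:\operatorname{supp}z\subseteq\operatorname{supp}x,\ \|z-x\|_1\le2S_a\}.$$
We solve (8) by enumeration. Take an $(\eta_a/4)$-net of $\mathcal Z$ in $\ell_1$ with at most $(1+32LQ/\alpha)^R$ points. Estimate $\Theta$ on it with tolerance $\eta_a/4$. If the least estimate is at most $-\eta_a/4$, let $p$ be a point attaining it. Otherwise let $p=x$. Since $\Theta$ is 2-Lipschitz in $\ell_1$, accurate estimates give
$$\Theta(p)\le0,\qquad\Theta(p)\le\min_{\mathcal Z}\Theta+\eta_a.\tag{9}$$

> **Algorithm 2** ($\mathrm{Descend}(x,a)$)
>
> **Step 1.** If $a=0$, make up to $K$ independent trials:
>
> * **Step 1.1.** Obtain $v$ from Algorithm 1 at $x$. Estimate $g(x)-g(x+v)$ with tolerance $\alpha\|v\|_1$.
> * **Step 1.2.** If the estimate is at least $6\alpha(\lambda+\|v\|_1)$, set $y=\mathcal S(x+v)$ and return $(y,\ \lambda+\|v\|_1+\|y-x-v\|_1)$.
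>
> If no trial is accepted, stop the entire method and output $x$.
>
> **Step 2.** If $a\ge1$:
>
> * **Step 2.1.** Compute $p$ from (8). Set $y=p$ and $\ell=\|p-x\|_1$.
> * **Step 2.2.** While $\ell<S_a$, set $(y,\ell')=\mathrm{Descend}(y,a-1)$ and add $\ell'$ to $\ell$.
> * **Step 2.3.** Return $(y,\ell)$.

The method is the single call $\mathrm{Descend}(0,L)$. It is aborted, with output $0$, if it attempts more than $N$ calls to Descend.

## 5 Convergence and complexity analysis

### 5.1 Key lemmas

Covering $s\mathbb B_1$ by translates of $\sqrt s\,\mathbb B_2$ takes $d^{\Theta(s)}$ translates when $s\ge 2$ and $d$ is large. This is the source of (4). The next lemma shows that a comparison of measures costs only $e^{\mathcal O(s)}$. The same two bodies appear in Talagrand's concentration inequality [16], which bounds the measure of an enlargement from below. Here we need an upper bound.

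**Lemma 4.** For every closed $A\subseteq\mathbb R^d$ and every $s\ge1$,
$$\mu(A+s\mathbb B_1)\le e^{9s}\,\mu(A+\sqrt s\,\mathbb B_2).$$

*Proof.* Assume $A\neq\emptyset$. For $\tau\in[\sqrt s,2s]$, define
$$u_\tau(y)=\min_v\Big\{\frac{\operatorname{dist}(y+v,A)}{\sqrt s}+\frac{\|v\|_1}\tau\Big\},\qquad w_\tau=(1-u_\tau)_+,\qquad I(\tau)=\int w_\tau^{4s+1}d\mu,$$
where the distance is Euclidean. The function $u_\tau$ is $s^{-1/2}$-Lipschitz in $\ell_2$ and $\tau^{-1}$-Lipschitz in $\ell_1$. We have $u_{\sqrt s}=\operatorname{dist}(\cdot,A)/\sqrt s$, and $u_{2s}\le1/2$ on $A+s\mathbb B_1$. Hence
$$I(\sqrt s)\le\mu(A+\sqrt s\,\mathbb B_2),\qquad I(2s)\ge2^{-4s-1}\mu(A+s\mathbb B_1).\tag{10}$$

The value $u_\tau(y)$ is concave in $1/\tau$. Where its derivative in $\tau$ exists, it equals $-\|v\|_1/\tau^2$ for every minimizer $v$. Moreover $\|v\|_1<\tau$ whenever $w_\tau(y)>0$. So $I$ is Lipschitz, and for almost every $\tau$,
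$$I'(\tau)=\frac{4s+1}{\tau^2}\int w_\tau^{4s}\,\|v\|_1\,d\mu.\tag{11}$$

Fix $\tau$ and drop the subscript. For $\sigma=\pm1$, let $E_j^\sigma$ be the set where $\partial_ju$ exists and equals $-\sigma/\tau$. Put $E_j=E_j^{+1}\cup E_j^{-1}$. Since $\|\nabla u\|^2\le1/s$ almost everywhere, almost every point lies in at most $\tau^2/s$ of the sets $E_j$.

Let $v$ be a minimizer at $y$, let $\sigma=\operatorname{sgn}v_j$, and let $0<t<|v_j|$. Using $v-\sigma te_j$ at the point $y+\sigma te_j$ gives
$$u(y+\sigma te_j)\le u(y)-t/\tau.$$
The $\ell_1$ Lipschitz bound forces equality. Thus $y+\sigma te_j\in E_j^\sigma$, and
$$w(y)^{4s}|v_j|\le\sum_{\sigma=\pm1}\int_0^\infty\Big[\mathbf 1_{E_j^\sigma}\,(w-t/\tau)_+^{4s}\Big](y+\sigma te_j)\,dt.$$

A shift by $te_j$ changes the density of $\mu$ by a factor of at most $e^t$. For $0<w\le1$ we have $4s/(\tau w)\ge2$, so
$$\int_0^\infty e^t(w-t/\tau)_+^{4s}dt\le w^{4s}\int_0^\infty e^{-2st/(\tau w)}dt=\frac\tau{2s}w^{4s+1}.$$
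Summing over $j$ and integrating over $y$, we obtain
$$\int w^{4s}\|v\|_1d\mu\le\frac\tau{2s}\sum_j\int_{E_j}w^{4s+1}d\mu\le\frac{\tau^3}{2s^2}I(\tau).$$
By (11), $I'(\tau)\le(4s+1)\tau I(\tau)/(2s^2)$. Therefore $I(2s)\le e^{4s+1}I(\sqrt s)$. The claim follows from (10) and $(2e)^{4s+1}\le e^{9s}$. ∎

We return to the parameters of Section 4.1. Let $\nu\propto e^{-\beta\phi}\mu$ be a probability measure, and let $\xi\sim N(0,I)$. For nonnegative Borel functions $p,q$, define
$$\mathcal E(p,q)\triangleq\int\mathbb E\,|p(y)-q(y+\xi)|\ \nu(dy).$$
The next lemma says that a distribution close to equilibrium must have substantial mass near stable points.

**Lemma 5.** Let $W$ be a Borel set such that $W+s\mathbb B_1$ contains no $\epsilon$-stable point of $\phi$. Then
$$\int_Wp\,d\nu\le\frac14\int p\,d\nu+e^{23s}\mathcal E(p,q).$$

*Proof.* For a closed set $A$ and $D\ge0$, let
$$A[D]=\{y:\ \exists\,y'\in A\text{ with }\|y'-y\|_1\le s\text{ and }\phi(y')\le\phi(y)-D\}.$$
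Apply Lemma 4 to $A\cap\{\phi\le t-D\}$. Since $\phi$ is 1-Lipschitz,
$$\mu\big(A[D]\cap\{\phi\le t\}\big)\le e^{9s}\mu\big((A+\sqrt s\,\mathbb B_2)\cap\{\phi\le t-D+\sqrt s\}\big).$$
Integrate over $t\in\mathbb R$ against $\beta e^{-\beta t}dt$. As $\beta\sqrt s=12s$, this yields
$$\nu(A[D])\le e^{21s-\beta D}\,\nu(A+\sqrt s\,\mathbb B_2).\tag{12}$$

By the layer-cake formula, it suffices to prove the lemma for indicators $p=\mathbf 1_P$ and $q=\mathbf 1_{P'}$. The function $a(y)=\mathbb P(y+\xi\in P')$ is continuous, and
$$\mathcal E=\int|\mathbf 1_P-a|\,d\nu\ge\int\min\{a,1-a\}\,d\nu.$$
The Cauchy–Schwarz inequality, applied to the Gaussian likelihood ratio, gives $a(y')^2\le e^{\|y-y'\|^2}a(y)$. The same holds for $1-a$. With $A=\{a\ge1/2\}$ and $A_0=\{a=1/2\}$, it follows that
$$\nu(A+\sqrt s\,\mathbb B_2)\le4e^s(\nu(P)+\mathcal E),\qquad\nu(A_0+\sqrt s\,\mathbb B_2)\le4e^s\mathcal E.\tag{13}$$

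Take $y\in A\cap W$. Let $y'$ minimize $\phi+\epsilon\|\cdot-y\|_1$ over the compact set $A\cap(y+s\mathbb B_1)$. Then $\phi(y')\le\phi(y)-\epsilon\|y'-y\|_1$. If both $a(y')>1/2$ and $\|y'-y\|_1<s$, then $y'$ is an unconstrained local minimizer. It is then $\epsilon$-stable by the triangle inequality, which is excluded. Therefore
$$A\cap W\subseteq A_0[0]\cup A[\epsilon s].$$
We also have $\nu(P\setminus A)\le2\mathcal E$ and $\beta\epsilon s=24s$. By (12) and (13),
$$\nu(P\cap W)\le2\mathcal E+4e^{22s}\mathcal E+4e^{-2s}(\nu(P)+\mathcal E).$$
Since $s\ge4$, the result follows. ∎

### 5.2 Analysis of Algorithm 1

**Theorem 1.** Suppose that $x+\delta\mathbb B_1$ contains no $\epsilon$-stable point of $f$. With probability at least $(2\beta h)^{-2}$, the output of Algorithm 1 satisfies
$$g(x)-g(x+v)\ge\frac\epsilon{48}(\lambda+\|v\|_1).\tag{14}$$

*Proof.* Let $\pi_i$ be the law of $Y_i$.

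*The walk stays local.* The measure $\mu$ is invariant under a Gaussian step $y\to z$ followed by a draw from $\mu_z$. Lemma 3 therefore gives $\pi_i\le M^i\mu$. Let $W=2(h+d)\mathbb B_1$. Since $\int e^{\|y\|_1/2}d\mu=2^d$,
$$\pi_i(W^c)\le M^n2^de^{-h-d}<1/2.$$
The choice of $\lambda$ gives $\lambda(W+s\mathbb B_1)\subseteq\delta\mathbb B_1$. Thus Lemma 5 applies to $W$.

*Relative entropy decreases.* Put $H_i=\mathrm{KL}(\pi_i\|\nu)$, which is finite. Let $\Pi$ be the law of $(Y,Y+\xi)$ with $Y\sim\nu$, and let $\nu'$ be its second marginal. Under $\Pi$, the law of the first component given that the second equals $z$ is $\nu_z$.

Let $\hat\Pi$ be the law of $(Y_i,Z_i)$. Define
$$p=\frac{d\pi_i}{d\nu},\qquad q=\frac{d\,\mathrm{law}(Z_i)}{d\nu'},\qquad\Pi_1=q(z)\Pi,\qquad\Pi_2=p(y)\Pi.$$
The chain rule, applied in both orders, gives
$$\mathrm{KL}(\hat\Pi\|\Pi)=\mathrm{KL}(\mathrm{law}(Z_i)\|\nu')+\mathrm{KL}(\hat\Pi\|\Pi_1)=H_i+\mathrm{KL}(\hat\Pi\|\Pi_2).$$
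By data processing, $\mathrm{KL}(\mathrm{law}(Z_i)\|\nu')\le H_{i-1}$. By Lemma 3, $\mathrm{KL}(\hat\Pi\|\Pi_1)\le\omega$. Hence
$$\mathcal E(p,q)=\|\Pi_1-\Pi_2\|_{L^1}\le\sqrt{2\omega}+\sqrt{2(H_{i-1}-H_i+\omega)}.$$
Lemma 5 and $\pi_i(W)\ge1/2$ give $\mathcal E(p,q)\ge e^{-23s}/4>4\sqrt\omega$. So $H_{i-1}-H_i\ge\omega$. Summing over $i$ and expanding $H_i$, we find
$$\beta\,\mathbb E\phi(Y_n)+\mathrm{KL}(\pi_n\|\mu)\le\beta\,\mathbb E_\mu\phi-n\omega.\tag{15}$$

*The large coordinates carry the decrease.* Define
$$\psi(w)=\mathbb E\phi(w+U)=\frac{g(x+\lambda w)-g(x)}\lambda.$$
Let $Y\sim\mu$, $V=V(Y)$ and $J=\operatorname{supp}V$. We may write $Y=V+U-U_J$, where $U$ is independent of $V$ and $U_J$ is its restriction to $J$. By the choice of $b$,
$$\mathbb E_\mu e^{3\|V\|_1/4}\le(1+4e^{-b/4})^d\le e.\tag{16}$$
Since $b|J|\le\|V\|_1$,
$$\|U_J\|_1\le\|V\|_1,\qquad\beta\|U_J\|\le\beta\sqrt{b\|V\|_1}\le\beta^2b+\tfrac14\|V\|_1.$$
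As $\psi(0)=0$, the first of these bounds and (16) give $\mathbb E_\mu\phi\le2\mathbb E_\mu\|V\|_1\le3$.

The law of each $U_j$ becomes $b^{-2}$-strongly log-concave when its density is multiplied by $e^{-t^2/(2b^2)}$. This perturbation has oscillation $1/2$ on $[-b,b]$. So $U$ satisfies (6) with $c=2b^2$. Conditioning on $V$ and using $\phi(Y)\ge\phi(V+U)-\|U_J\|$, we get
$$\log\mathbb E_\mu\exp\Big(\beta\psi(V)+\tfrac12\|V\|_1-\beta\phi(Y)\Big)\le\beta^2b^2+\beta^2b+1.$$

Now let $V=V(Y_n)$ and $\Gamma=-\beta\psi(V)-\frac12\|V\|_1$. The variational inequality for relative entropy and (15) give
$$\mathbb E\Gamma\ge n\omega-3\beta-\beta^2b^2-\beta^2b-1\ge2.$$

*Success probability.* We have $\Gamma\le\beta\|V\|_1$. By (16) and $\pi_n\le M^n\mu$,
$$\mathbb P\big(\|V\|_1>\tfrac43(h+t)\big)\le e^{-t}\qquad(t\ge0).$$
Thus $(\mathbb E\|V\|_1^2)^{1/2}\le\frac43(h+\sqrt2)\le2h$. By the Cauchy–Schwarz inequality,
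$$1\le\mathbb E[\Gamma\,\mathbf 1\{\Gamma\ge1\}]\le2\beta h\sqrt{\mathbb P(\Gamma\ge1)}.$$
Finally, $\Gamma\ge1$ implies (14), because $2\beta=48/\epsilon$. ∎

### 5.3 Analysis of Algorithm 2

Say that $x\to y$ is an *$(a,\ell)$-move* if
$$\|y-x\|_1\le\ell\quad\text{and}\quad\Psi(y)\le\Psi(x)-\alpha_a\ell.$$
Consecutive moves of one level can be concatenated, and their lengths add. A move of level $a$ is also a move of every higher level.

In the next two lemmas, we assume that all estimates in Steps 1.1 and 2.1 of Algorithm 2 meet their tolerances.

**Lemma 6.** Every input and every returned point of Descend is $R$-sparse. If $\mathrm{Descend}(x,a)$ returns $(y,\ell)$, then $x\to y$ is an $(a,\ell)$-move and $\ell\ge S_a$. The running pair $(y,\ell)$ in Step 2.2 also defines an $(a,\ell)$-move from $x$.

*Proof.* Sparsity is immediate from the construction.

At level $0$, an accepted $v$ satisfies $g(x+v)\le g(x)-5\alpha(\lambda+\|v\|_1)$. So $x\to x+v$ is a $(0,\lambda+\|v\|_1)$-move.

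Let $w=x+v-\mathcal S(x+v)$. Then $\|w\|_1\ge R\|w\|_\infty$, and hence $\|w\|\le\alpha\|w\|_1$. Thresholding reduces the $\ell_1$-norm by exactly $\|w\|_1$. It therefore reduces $\Psi$ by at least $2\alpha\|w\|_1$, so it is a $(0,\|w\|_1)$-move. This proves the claim for $a=0$.

For $a\ge1$, (9) shows that $x\to p$ is an $(a,\|p-x\|_1)$-move. Induction and concatenation finish the proof. ∎

By Lemma 6, each call has at most $Q$ children. This alone allows about $Q^L$ calls. Sparsity gives a much smaller bound.

**Lemma 7.** The method attempts at most $N$ calls to Descend.

*Proof.* Consider any call, with input $z$. Say that level $a$ is *marked* if the path from the root to this call leaves its level-$a$ ancestor through a child other than the first. We show that at most $3R$ levels are marked.

Let $a$ be marked. Let $x$, $p$, $\Theta$ and $\mathcal Z$ belong to the ancestor at that level. The passage from $p$ to $z$ consists of at least one completed child, followed by the running moves of lower ancestors. So $p\to z$ is an $(a-1,\ell^*)$-move with $\ell^*\ge S_{a-1}$. It follows that
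$$\Theta(z)\le\Theta(p)-(\alpha_{a-1}-\alpha_a)\ell^*\le\Theta(p)-2\eta_a.\tag{17}$$
An ancestor at level $j$ has running length less than $S_j$ when it makes a call. Thus
$$\|z-x\|_1\le S_a+S_{a-1}+\dots+S_1\le2S_a.$$

Write $z=z'+z''$, where $z'$ is supported on $\operatorname{supp}x$ and $z''$ on its complement. Then $z'\in\mathcal Z$. Deleting $z''$ decreases both $\ell_1$ terms in $\Theta$, so $\Theta(z')\le\Theta(z)+\|z''\|$. Together with (9) and (17), this forces $\|z''\|\ge\eta_a$.

Since $z''$ is $R$-sparse, one of its entries has absolute value at least $\eta_a/\sqrt R\ge S_{a-2}$. That entry is also an entry of $z-x$, so its absolute value is at most $2S_a<S_{a+1}$.

Each marked level $a$ therefore has an entry of $z$ with absolute value in $[S_{a-2},S_{a+1})$. An entry can serve at most three levels, and $z$ has at most $R$ nonzero entries. This proves the bound $3R$.

A call is determined by its own level, its marked levels, and the child chosen at each marked level. There are at most $(L+1)(LQ+1)^{3R}=N$ possibilities. ∎

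The main result is as follows.

**Theorem 2.** Suppose that Assumptions 1–3 hold, $0<\epsilon\le G$, $\delta>0$ and $0<\gamma\le1/4$. With probability at least $1-\gamma$, the method outputs a point $\hat x$ within $\ell_1$-distance $\delta$ of an $\epsilon$-stable point. In particular, $r_\delta(\hat x)\le\epsilon$. The number of oracle calls is at most
$$\mathcal L^{\mathcal O(G^2/\epsilon^2)},\qquad\mathcal L\triangleq\frac G\epsilon\log\Big(\frac d\gamma+\frac\Delta{\epsilon\delta}\Big).$$

*Proof.* Because of the abort rule, Steps 1.1 and 2.1 request at most
$$N'=N\big(K+(1+32LQ/\alpha)^R\big)$$
estimates of differences of $g$. Each tolerance is at least $\alpha/(16LQ)$ times the distance between the two points. By Lemma 2 and the median of means, $\mathcal O((LQ/\alpha)^2\log(N'/\gamma))$ fresh calls meet it with conditional probability at least $1-\gamma/(2N')$. So all these estimates are accurate with probability at least $1-\gamma/2$.

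Consider a level-0 call whose input has no $\epsilon$-stable point within $\ell_1$-distance $\delta$. By Theorem 1, the conditional probability that all $K$ trials violate (14) is at most $\gamma/(2N)$. A trial satisfying (14) is accepted when its estimate is accurate, since $\epsilon/48\ge7\alpha$. Hence, with probability at least $1-\gamma$, all estimates are accurate and the method does not stop at any such input.

On this event, Lemma 7 excludes an abort. The root call cannot return either. If it did, it would decrease $\Psi$ by at least $\alpha S_L>\Delta+\epsilon\delta$, contradicting (7). So the method stops in a level-0 call whose input has the required property.

It remains to count oracle calls. We have
$$M,m\le e^{\mathcal O(k)},\qquad n,h\le e^{\mathcal O(k)}\log^2(4d),\qquad R=\mathcal O(k),$$
$$L=\mathcal O\Big(k+\log\Big(d+\frac\Delta{\epsilon\delta}\Big)\Big).$$
Since $\mathcal L\ge\log4>1$, the quantities $L$, $Q$ and $1/\alpha$ are $\mathcal L^{\mathcal O(1)}$. Consequently $N$, $K$ and $N'$ are $\mathcal L^{\mathcal O(k)}$. The walks use at most $NKnMm$ calls, and the other estimates were counted above. ∎

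**Remark 1.** Since $r_\delta\le G$, the choice $\gamma=\epsilon/(4G)$ gives $\mathbb E[r_\delta(\hat x)]\le2\epsilon$. This is the form of guarantee used in [17].

**Remark 2.** Every subgradient satisfies $\|v\|_q\le G^{2/q}\|v\|_\infty^{1-2/q}$. For any $q>2$, running the method with accuracy $G(\epsilon/G)^{q/(q-2)}$ therefore gives near-stationarity in $\ell_q$. The cost is polylogarithmic in $d$ for fixed $q$ and $\epsilon/G$. By (3), this is impossible for $q=2$.

**Remark 3.** The theorem extends to minimization over a closed box $X\ni0$ with nonempty interior. Let $\mathcal F:\mathbb R^d\to X$ fold each coordinate by reflection, and apply the method to $F(\mathcal F(\cdot),\zeta)$. Each point of $X$ near $\mathcal F(y)$ has a preimage at the same $\ell_1$-distance from $y$. If $y$ is $\epsilon$-stable for $f\circ\mathcal F$, then $\mathcal F(y)$ therefore locally minimizes $f+\epsilon\|\cdot-\mathcal F(y)\|_1$ on $X$. So $\mathcal F(\hat x)$ is near-stationary for the constrained residual of [17].

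## 6 Lower bound

We now show that the exponent in Theorem 2 has the right order. The hard functions are deterministic. We allow any *local oracle*, meaning that its answer at $x$ depends only on the germ of $f$ at $x$. Such an oracle may return the value and the whole subdifferential. The symbols $D,L,N$ have new meanings in this section.

**Theorem 3.** Let $\epsilon\le G/9$, $\Delta\ge12\epsilon\delta$ and $d\ge2^{21}$. Put
$$D=\Big\lfloor\frac{G^2}{81\epsilon^2}\Big\rfloor,\qquad L=\Big\lfloor\frac{\log_2d-15}6\Big\rfloor,\qquad N=\sum_{j=0}^D\binom Lj.$$
Consider any randomized algorithm that makes fewer than $N$ calls to a local oracle. There is a $G$-Lipschitz $f$ with $f(0)-\inf f\le\Delta$ for which its output satisfies
$$\mathbb P\big(r_\delta(\hat x)\ge3\epsilon/2\big)\ge3/4.$$
This remains true if the neighborhood in (2) is enlarged to the Euclidean ball.

*Proof.* *Index sets.* List the subsets of $[L]$ with at most $D$ elements as $T_0=\emptyset,T_1,\dots,T_{N-1}$, in increasing order of $\sum_{a\in T}2^a$. Append $T_N=\{L+1\}$.

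For $i\ge1$, put $\ell_i=4^{\min T_i}$, and let $P_i$ consist of the indices of the sets $T_i\cap[a,\infty)$ for $a\in T_i$. Put $P_0=\emptyset$ and $\Lambda=\ell_N=4^{L+1}$. For $i\ge1$ we have $i\in P_i\subseteq[i]$ and $|P_i|\le D$. We need two further properties.

* **(a)** For every $c\ge0$, there is $i'\le c$ with $P_i\cap[c]=P_{i'}$. Indeed, the sets defining $P_i$ form an increasing chain, and any initial part of it is the chain of its last member.
* **(b)** $P_i\setminus\{i\}\subseteq P_{i-1}$, and $\sum_{j\in P_{i-1}\setminus P_i}\ell_j\le(\ell_i-4)/3$. Indeed, with $a=\min T_i$, the set $T_{i-1}$ is the union of $T_i\setminus\{a\}$ and a subset of $[a-1]$. The sum is thus at most $4+\dots+4^{a-1}$.

*The function.* For $y\in\mathbb R^N$ and $\rho\ge1$, define
$$u_j=\min\{|y_j|,\rho\ell_j\},\qquad A_i=2\sum_{j\in P_i}(u_j-\rho),\qquad C_i=A_{i-1}+u_i,$$
$$\Phi(y,\rho)=2\Lambda\rho-\max\{A_0,C_1,A_1,\dots,C_N,A_N\}.\tag{18}$$
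The sum $\sum_{j\in P_i}\ell_j$ is at most $\Lambda/3$ for $i<N$, and equals $\Lambda$ for $i=N$. Hence $\Phi\ge0$, and $\Phi$ is $4\Lambda$-Lipschitz in $\rho$. It is $\sqrt{4D+1}$-Lipschitz in $y$, and $\Phi(0,1)=2\Lambda$.

For an injection $J:[N]\to[d]$, let
$$f_J(x)=\Phi\big((x_{J(j)})_{j\in[N]},\ \rho(x)\big),\qquad\rho(x)=\max\Big\{1,\frac{\|x\|}{8\Lambda}\Big\}.$$
This function has initial gap at most $2\Lambda$. Its Lipschitz constant is at most $\sqrt{4D+1}+1/2\le3\sqrt D$.

*Stationarity requires the last coordinate.* Call $j$ saturated if $|y_j|\ge\rho\ell_j$. Suppose that $N$ is not saturated, and consider the last term attaining the maximum in (18).

This term is not $A_i$ with $i<N$, because $C_{i+1}\ge A_i$. So it is $A_N$ or some $C_i$. In the latter case $i$ is not saturated, since otherwise (b) would give
$$A_i-C_i\ge\rho\big(\ell_i-2-\tfrac23(\ell_i-4)\big)>0.$$
In either case the term contains an unsaturated coordinate. Increasing the absolute value of that coordinate decreases $\Phi$ at rate at least $1$. The accompanying change in $\rho(x)$ offsets at most $1/2$ of this rate. By Lemma 1, $r\ge1/2$ on the open set $\{x:|x_{J(N)}|<\Lambda\rho(x)\}$.

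If $|x_{J(N)}|\le\rho(x)/2$ and $\|x'-x\|\le\Lambda/2$, then
$$|x'_{J(N)}|\le\tfrac12\rho(x')+\tfrac1{32}+\tfrac12\Lambda<\Lambda\rho(x').$$
Thus
$$|x_{J(N)}|\le\rho(x)/2\quad\Longrightarrow\quad r\ge1/2\ \text{ on }\ x+\tfrac\Lambda2\mathbb B_2.\tag{19}$$

*Each call reveals at most one coordinate.* Suppose that $|y_j|\le\rho/2$ for all $j>c$. For $i>c$, take $i'$ from (a). Then $A_i\le A_{i'}-\rho$, and if $i<N$ also $C_{i+1}\le A_{i'}-\rho/2$. All these terms are strictly below the maximum. Locally, $\Phi$ therefore equals the function $\Phi_c$ obtained by ending the list in (18) at $C_{c+1}$. The function $\Phi_c$ involves only $y_1,\dots,y_{c+1}$ and $\rho$.

*Hiding the coordinates.* Choose $J$ uniformly at random and fix the algorithm's random seed. We may assume that it queries $x^1,\dots,x^{N-1}$ and outputs $x^N$.

Consider the modified run in which query $t$ is answered using $\Phi_{t-1}$ in place of $\Phi$. In this run, $x^t$ depends only on $J(1),\dots,J(t-1)$. At most $256\Lambda^2$ coordinates of any $x$ exceed $\rho(x)/2$ in absolute value. Since $N\le2^L$, the probability that $|x^t_{J(j)}|>\rho(x^t)/2$ for some $t\le j\le N$ is at most
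$$\frac{256\Lambda^2N^2}{d-N}\le\frac{2^{6L+12}}{2^{6L+14}}=\frac14.$$
Outside this event, the true and modified runs coincide by induction, and (19) applies to the output. Averaging over the seed gives a fixed $J$ for which this happens with probability at least $3/4$.

Finally, use the rescaled functions $f(x)=(3\epsilon/\theta)f_J(\theta x)$ with $\theta=\Lambda/(2\delta)$. Their Lipschitz constant is at most $9\epsilon\sqrt D\le G$, and their gap is at most $12\epsilon\delta$. The conclusion of (19) becomes $r\ge3\epsilon/2$ on a Euclidean ball of radius $\delta$. ∎

**Corollary 1.** Suppose that $\epsilon\le G/9$, $\log d\ge(G/\epsilon)^4$ and $12\le\Delta/(\epsilon\delta)\le d$. The oracle complexity of finding a $(\delta,\epsilon)$-near-stationary point with probability at least $3/4$ is
$$(\log d)^{\Theta(G^2/\epsilon^2)}.$$

*Proof.* In this range $\mathcal L\le(\log d)^{\mathcal O(1)}$, so Theorem 2 gives the upper bound. In Theorem 3 we have $L\ge(\log d)/5$ and $k/162\le D\le\sqrt{\log d}/81$. Hence $N\ge(L/D)^D\ge(\log d)^{k/324}$. ∎

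## 7 Conclusion

With the maximum-norm residual, near-stationary points of arbitrary Lipschitz stochastic objectives can be found with polylogarithmic dependence on the dimension. In high dimension, the optimal power of the logarithm has order $G^2/\epsilon^2$. Dimension insensitivity thus survives the loss of smoothness, although no fixed power of $\log d$ suffices for all accuracies.

The result concerns oracle complexity, and our constants are too large for computation. Three questions remain open.

* Assumption 2 bounds the Euclidean second moment of the stochastic gradient. We do not know whether coordinatewise sub-Gaussian noise, as in [17], suffices when only $f$ is Lipschitz.
* We treat boxes but not general convex constraints.
* Theorem 3 concerns the limiting subdifferential, so the weaker Clarke criterion might admit a faster method.

## Appendix A: Proofs

**Proof of Lemma 2.** First suppose that the oracle returns differences. Use
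$$F(x'+\lambda U,\zeta)-F(x+\lambda U,\zeta)\qquad\text{and}\qquad\frac{F(x+\lambda Y',\zeta)-F(x+\lambda Y,\zeta)}\lambda.$$
The first has the stated second moment by Assumption 2. By (6) with $c=1$, the second has second moment at most $2\mathbb E[G(\zeta)^2]\le2$.

Now suppose that the oracle returns gradients. All query points below have absolutely continuous laws and are independent of $\zeta$. By the theorems of Rademacher and Fubini, the gradients exist almost surely, and the fundamental theorem of calculus applies along almost every path used.

For the first claim, take $\theta$ uniform on $[0,1]$ and use
$$\nabla F\big(x+\theta(x'-x)+\lambda U,\zeta\big)^T(x'-x).$$

For the second claim we use the Maurey–Pisier rotation [14]. Let $T$ be the coordinatewise increasing map that sends $N(0,I)$ to $\mu_z$. It is a $C^1$ diffeomorphism, and it is 1-Lipschitz by the contraction property. Write $Y=T(\xi)$ and $Y'=T(\xi')$, and set
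$$\xi_\theta=\xi\cos\theta+\xi'\sin\theta,\qquad\dot\xi_\theta=-\xi\sin\theta+\xi'\cos\theta.$$
With $\theta$ uniform on $[0,\pi/2]$, use
$$\frac\pi2\,\nabla F\big(x+\lambda T(\xi_\theta),\zeta\big)^T\,T'(\xi_\theta)\,\dot\xi_\theta.$$
Integrating in $\theta$ shows that this is conditionally unbiased. For each $\theta$, the vectors $\xi_\theta$ and $\dot\xi_\theta$ are independent standard Gaussians. The second moment is therefore at most $\pi^2/4<3$. ∎

**Proof of Lemma 3.** The output is one of $M$ draws from $\mu_z$, so $\hat\nu_z\le M\mu_z$.

For the entropy bound we use the auxiliary-variable description of importance resampling [8]. Put
$$W_j=\frac{d\nu_z}{d\mu_z}(Y^j),\qquad\bar W=\frac1M\sum_jW_j,\qquad w_j=\frac{W_j}{M\bar W}.$$
Let $\hat w$ be the selection probabilities in Step 2.3, and let $\bar w=\mathbb E[\hat w\mid Y^1,\dots,Y^M]$.

Relative to $\mu_z^{\otimes M}$ and counting measure, the candidates and the selected index $j$ have joint density $\bar w_j$. Compare this with the law having density $W_j/M=w_j\bar W$. Under the latter, the selected point has law $\nu_z$. Data processing and convexity give
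$$\mathrm{KL}(\hat\nu_z\|\nu_z)\le\mathbb E\,\mathrm{KL}(\hat w\|w)-\mathbb E\log\bar W.\tag{20}$$

Let $\varepsilon_j=\hat\phi_j-\phi(Y^j)+\phi(Y^1)$. Then $|\log(\hat w_j/w_j)|\le2\beta\max_l|\varepsilon_l|$. By Lemma 2, $\mathbb E\varepsilon_j^2\le3/m$. So the first term in (20) is at most $2\beta\sqrt{3M/m}\le\omega/2$.

For the second term, use $-\log t\le(1-t)/t$, followed by the inequalities of Cauchy–Schwarz and Jensen:
$$-\mathbb E\log\bar W\le\sqrt{\frac{\mathbb EW_1^2\ \mathbb EW_1^{-2}}M}=\sqrt{\frac{\mathbb E_{\mu_z}e^{-2\beta\phi}\ \mathbb E_{\mu_z}e^{2\beta\phi}}M}.$$
By (6) with $c=1$, this is at most $e^{2\beta^2}/\sqrt M\le\omega/2$. ∎
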